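# Self-localization in wireless sensor networks through an unknown absorbing medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ fixed sensors drawn independently from an unknown smooth positive density on a convex body $\Omega$. Each pair measures its received signal strength once. The measurement follows a log-distance law with known parameters and independent Gaussian noise. It also contains the integral, along the link, of an unknown attenuation coefficient, which is only assumed bounded and measurable. In the plane, we prove that the minimax mean square error of the positions, up to a rigid transformation, is $(4+o(1))\sigma^2|\Omega|/(\pi N\log N)$, where $\sigma^2$ is the noise variance on the log-distance scale. The lower bound holds even in free space with all other sensors serving as anchors. A centralized polynomial-time algorithm comes asymptotically within any prescribed factor larger than one. In three dimensions the minimax error is $N^{-1+o(1)}$, again as in free space. If only the size of the shadowing is constrained, the error in dimension $p$ is at least of order $N^{-4/(p+2)}$.

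**Keywords:** Wireless sensor networks; Localization; Received signal strength indicator; Shadowing; Multidimensional scaling; Minimax estimation

## 1. Introduction

The received signal strength indicator (RSSI) is available on almost every radio device, which makes it an attractive basis for location services. Its main weakness is shadowing. Furniture, vegetation and buildings absorb part of the signal, so that an obstructed neighbor looks like a distant one.

Morral and Bianchi [1] proposed a distributed on-line form of multidimensional scaling (MDS) for RSSI data, followed by a likelihood refinement. Their method starts from unbiased estimates of the squared distances. These exist because shadowing is modeled as centered noise, independent across links and time. The loss caused by a fixed obstacle has none of these properties. Two questions therefore arise. What is the best accuracy of RSSI self-localization in a large network? How much of it survives in an unknown environment?

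We answer both for planar networks when the signal is absorbed along straight rays. The sensors are drawn from a smooth positive density on a convex body $\Omega$, and the path-loss parameters are known. The attenuation coefficient is **any bounded measurable function**, fixed before deployment. The minimax mean square error is then

$$
(1+o(1))\,\frac{4\sigma^2|\Omega|}{\pi N\log N}. \tag{1}
$$

No sensor can do better on average, even if the medium is removed and all other positions are revealed. To first order, **neither the unknown medium nor the absence of anchors costs anything**. To our knowledge, (1) is new already in free space. In three dimensions we obtain the free-space exponent, but not the constant.

Discarding long links on the ground that short links are weakly shadowed is not enough: we show that no method based only on the size of the shadowing reaches these rates. Instead we use linear combinations of measurements in which every medium cancels. One family locates a sensor relative to its surroundings. A second measures the large-scale deformation of the current map.

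Unlike the algorithm of [1], ours is centralized and works in batch mode. Its tuning is meant for the asymptotic analysis, and we make no claim about networks of moderate size.

Section 2 gives the model and reviews earlier work. Section 3 builds a coarse map, Section 4 removes the effect of the medium, and Section 5 refines the positions in the plane. Lower bounds are given in Section 6, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. The framework

### 2.1. Network model

Let $p\in\{2,3\}$, and let $\Omega\subset\mathbb R^p$ be compact and convex with volume $|\Omega|>0$. The positions $z_1,\dots,z_N$ are independent with density $\rho$. We assume that $\rho$ is the restriction to $\Omega$ of a $C^\infty$ function which is positive on $\Omega$. Set $d_{ij}=|z_i-z_j|$.

There are no anchors, so the loss of an estimate $\hat z$ is

$$
\operatorname{err}(\hat z,z)=\min_{g}\frac1N\sum_{i=1}^N|\hat z_i-g(z_i)|^2 ,
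$$

where $g$ ranges over the isometries of $\mathbb R^p$.

### 2.2. Received signal model

Take the reference distance as unit of length. With path-loss parameters $\mathrm{PL}_0$ and $\eta$, convert an RSSI value $P_{ij}$ into $Y_{ij}=-(P_{ij}+\mathrm{PL}_0)\log(10)/(10\eta)$. Logarithms are natural. For each unordered pair we observe

$$
Y_{ij}=\log d_{ij}+A(z_i,z_j)+\sigma\varepsilon_{ij},\qquad A(x,y)=\int_{[x,y]}f . \tag{2}
$$

The $\varepsilon_{ij}$ are independent standard Gaussian variables, and $\sigma>0$ is fixed. The attenuation coefficient $f$ is a deterministic Borel function with $|f|\le F$. The constant $F$ may be arbitrarily large. As in [1], the log-distance law is assumed at all distances.

For $f=0$, (2) is the log-normal model of [1]. In general, the estimate $e^{2Y_{ij}-2\sigma^2}$ used there has conditional mean $d_{ij}^2e^{2A(z_i,z_j)}$. Repeating the measurement does not remove this bias.

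We study the minimax risk

$$
\mathcal R_N(F)=\inf_{\hat z}\ \sup_{|f|\le F}\ \mathbb E\operatorname{err}(\hat z,z).
$$

The estimators in this infimum may know $\Omega,\rho,\sigma$ and $F$. Our algorithms use none of them.

### 2.3. Overview of related results

**Localization with independent errors.** MDS-MAP was introduced in [2] and analyzed in [3]. Error bounds for semidefinite programming are given in [4], and for MDS with missing entries in [5]. Classical scaling has error of order $N^{-1/2}$ per point [6], which is minimax over broad classes of noise [7]. Formula (1) is smaller because RSSI ranging errors shrink with the distance. Cramér–Rao bounds for networks appear in [8], and their scaling is studied in [9]. Efficient localization of a single source from known sensors, without a medium, is treated in [10].

**Shadowing and tomography.** Line-integral models of shadowing were developed in [11], with an additional normalization by the square root of the link length. We use plain absorption. Radio tomography [12] estimates the medium when the positions are known. Tomography with unknown view angles [13] is related in spirit, but has a different geometry.

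**Tools.** Sample splitting and one-step corrections are standard in semiparametric estimation [14], as are kernels with vanishing moments [15]. Lemma 3 is a form of the integral representations used for Korn's inequality [16]. Rates $(N\log N)^{-1/2}$ are classical when the Fisher information diverges logarithmically [17].

## 3. Coarse localization

### 3.1. Batches and locators

We set aside a bounded number of disjoint *batches*, each of $n=\lfloor N/\log N\rfloor$ sensors, and use them in turn. Let $\mathcal F$ be the $\sigma$-field generated by the positions and mutual measurements of the sensors used so far.

Following [18], write $X\prec b$, or $X=O_\prec(b)$, if for all $\beta,D>0$ we have $\mathbb P(|X|>N^\beta b)\le N^{-D}$ for large $N$. An event is *overwhelming* if its complement has probability $O(N^{-D})$ for every $D$. All bounds are uniform over $|f|\le F$, and the constants $c,C$ do not depend on $N$ or $f$.

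**Definition 1 (Locator).** A locator is a rule, built from the batches used so far, that maps the measurements between a further sensor and these batches to a point $\zeta$. It comes with an $\mathcal F$-measurable isometry, called its *frame*, which is unknown to the algorithm. We express $\Omega,\rho,f$ and the sensor's position $z$ in this frame. The *error* and the *bias* are

$$
v=z-\zeta,\qquad u(z)=\mathbb E[v\mid z,\mathcal F].
$$

The locator has *accuracy* $\delta$ if $v\prec\delta$.

Given $\mathcal F$, the pairs $(z_j,\zeta_j)$ of the unused sensors are i.i.d. They are also independent of the noises on links between unused sensors.

Every position estimate is projected onto the ball $B(0,\log N)$, and is set to zero if an operation is undefined. Errors are thus polynomially bounded. Complements of overwhelming events can therefore be neglected, including inside conditional expectations. In particular, $v\prec\delta$ implies $u(z)\prec\delta$.

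We use three standard facts.

**(T1)** An average of $m$ i.i.d. variables $H$ bounded by $B$ differs from its mean by $O_\prec(\|H\|_2/\sqrt m+B/m)$. The same holds for the average of a kernel $H$ over ordered pairs, with $\|H\|_2$ replaced by the sum of the $L^2$ norms of its two conditional means. This follows from Bernstein's inequality, Hoeffding's decomposition and the exponential inequality for bounded degenerate kernels [19]. We apply it conditionally, after truncating the errors at $N^\beta\delta$.

**(T2)** If $N\lambda^p\ge1$, the fraction of a batch lying in a ball of radius $\lambda$ is $O_\prec(\lambda^p)$, uniformly over the balls.

**(T3)** Let $q$ be an $\mathcal F$-measurable, polynomially bounded function with $q(z)\prec b$. Then $\int_\Omega|\Phi||q|\prec b$, uniformly over kernels with $\int|\Phi|\le C$ and $|\Phi|\le N^C$. This is Hölder's inequality with a large exponent on $q$.

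### 3.2. MDS-MAP on short links

Set $h=N^{-1/4}$ and $h_1=N^{-1/8}$. For $j$ in the first batch, let $C_j$ consist of the other members $k$ with $Y_{jk}\le\log h$. For any sensor $i\ne j$, let $\log\hat d_{ij}$ be the average of $Y_{ik}$ over $k\in C_j\setminus\{i\}$.

Draw an edge $i\to j$ of length $\hat d_{ij}$ if $h_1\le\hat d_{ij}\le5h_1$. Estimate the distances to the batch by shortest paths.

By polarization, these distances give a symmetric estimate of the Gram matrix of $(z_{j_\alpha}-z_{j_0})_{1\le\alpha\le p}$, for any $p+1$ members $j_0,\dots,j_p$. Choose as landmarks the members whose estimate $\hat G$ has the largest least eigenvalue. For a further sensor, let $\hat b_\alpha$ be the corresponding estimate of $(z-z_{j_0})\cdot(z_{j_\alpha}-z_{j_0})$, and set $\zeta=\hat G^{-1/2}\hat b$.

Finally, move the origin to the incenter of the estimated landmark simplex, and call its inradius $4a$.

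**Lemma 1.** *This locator has accuracy $N^{-1/8}$. With overwhelming probability, $c\le a\le C$ and $B(0,7a/2)\subset\Omega$.*

*Proof.* By convexity, $|B(x,h)\cap\Omega|\ge ch^p$ for $x\in\Omega$. The following events are therefore overwhelming:

- every such ball contains a member of the batch;
- $|C_j|\ge cnh^p$ for all $j$;
- all noises satisfy $|\varepsilon_{ij}|\le(\log N)^{2/3}$.

Since $A$ is bounded, $d_{jk}\prec h$ for $k\in C_j$. The noises averaged in $\hat d_{ij}$ are independent of $C_j$, so their average is $O_\prec(N^{-1/8})$.

Every edge thus has $d_{ij}\asymp h_1$, and

$$
\hat d_{ij}/d_{ij}-1\prec h/h_1+Fh_1+N^{-1/8}\prec N^{-1/8}.
$$

Conversely, each pair with $1.5h_1\le d_{ij}\le4.5h_1$ is an edge.

The triangle inequality now bounds path lengths from below. For the upper bound, cut $[z_i,z_j]$ into equal pieces of length between $2h_1$ and $4h_1$, and replace each cut point by a member within distance $h$. If $d_{ij}<2h_1$, use a detour of length $O(h_1)$. All distances are therefore estimated within $O_\prec(N^{-1/8})$.

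The batch contains a simplex whose Gram matrix has least eigenvalue at least $c$, so the chosen one does too. With exact distances, $z\mapsto\zeta$ would be an isometry, which we take as the frame. This gives the accuracy. The true simplex lies in $\Omega$, which gives the last claim. ∎

## 4. Removing the medium

Fix $0<\gamma\le10^{-3}$ and set

$$
L=N^{-\gamma},\quad \ell=L^2,\quad r=L^{12},\quad M=\lceil1/\gamma\rceil,\quad s=(NL^{p-2})^{-1/2}.
$$

Let $\varphi$ be a smooth radial probability density, obtained by rescaling a fixed profile, which is positive exactly on the open ball $B(0,a)$. Write $e(y)=y/|y|$ and $J(y)=y/|y|^2$. Later frames differ from the first by $o(1)$, so $B(0,3a)\subset\Omega$ throughout.

### 4.1. Preliminaries: constructing statistics free of the medium

For a smooth compactly supported function $K$ and a point $o\notin\operatorname{supp}K$, define

$$
\mathcal D_oK(y)=-\operatorname{div}_y\big(K(y)\,e(y-o)\big).
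$$

If $K$ is vector-valued, the operator acts on each component.

**Lemma 2.** *For every such $o$, $\ \int\mathcal D_oK(y)\,A(o,y)\,dy=\int Kf$.*

*Proof.* In polar coordinates $y=o+te$, we have $\mathcal D_oK=-t^{1-p}\partial_t(t^{p-1}K)$. The function $t\mapsto A(o,o+te)$ is Lipschitz, with derivative $f(o+te)$ almost everywhere. Integrate by parts on each ray. ∎

The right-hand side does not depend on $o$. The medium thus cancels when two transmitters are compared.

The next lemma recovers a displacement field from its strain $\nabla^su=(\nabla u+\nabla u^T)/2$. Let $\varphi_x$ be the density of $(1-\ell)x+\ell w$, where $w$ has density $\varphi$.

**Lemma 3.** *For $|x|\le C$ and $1\le\alpha\le p$, there is an explicit symmetric matrix field $\Sigma_{x,\alpha}$, supported in the convex hull of $\operatorname{supp}\varphi_x\cup\operatorname{supp}\varphi$, such that*

$$
\int|\Sigma_{x,\alpha}|\le C,\qquad|\partial^j\Sigma_{x,\alpha}|\le C_j\ell^{-p-j}.
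$$

*For every integrable vector field $u$,*

$$
-\int\operatorname{div}\Sigma_{x,\alpha}\cdot u=\Big[\int\varphi_xu+(1-\ell)B_ux-c_u\Big]_\alpha . \tag{3}
$$

*Here $B_u$ is skew-symmetric, $B_u$ and $c_u$ do not depend on $x$, and both are bounded by $C\int\varphi|u|$.*

*Proof.* By density, assume that $u$ is smooth. Write $\int\varphi(o)oo^Tdo=m_2I$ and set

$$
B=\frac1{m_2}\int\varphi(o)\,o\,u(o)^Tdo,\qquad c_u=\frac1{m_2}\int\varphi(o)\,o\,(o\cdot u(o))\,do .
$$

Expanding the scalar product gives

$$
u(y)+By-c_u=-\frac1{m_2}\int\varphi(o)\,o\,\big[(y-o)\cdot(u(y)-u(o))\big]\,do .
$$

The bracket equals $\int_0^1(y-o)^T\nabla^su((1-t)o+ty)(y-o)\,dt$.

Since $\varphi$ is radial, $\varphi(o)o=-\nabla\varphi_1(o)$ for a smooth $\varphi_1$ with the same support. The symmetric part of $B$ is therefore $m_2^{-1}\int\varphi_1\nabla^su$. Let $B_u$ be the skew part. Averaging over $y$ with density $\varphi_x$ expresses the right-hand side of (3) as $\int\Sigma_{x,\alpha}:\nabla^su$, with the stated support and total mass.

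To bound the derivatives, take $(1-t)o+ty$ as a new variable. It replaces $o$ when $t\le1/2$, and $y$ when $t>1/2$. Both substitutions have bounded Jacobians. Integration by parts gives (3). ∎

Lemma 2 involves Lebesgue measure, so we must compensate for $\rho$. Let $(P_\nu)$ be an orthonormal basis, for the weight $\varphi$, of the polynomials of degree less than $M$. Set $\kappa(x,w)=\varphi(w)\sum_\nu P_\nu(x)P_\nu(w)$. From a new batch compute

$$
\hat\rho(x)=\frac1{nL^p}\sum_j\kappa\Big(x,\,x+\frac{\zeta_j-x}L\Big),\qquad\omega=1/\hat\rho . \tag{4}
$$

**Lemma 4.** *Assume that the locator has accuracy $\delta\in[s,N^{-1/8}]$. Uniformly within distance $aL$ of $\Omega$,*

$$
\omega\rho-1\prec\delta/L,\qquad\nabla\omega\prec1/L .
$$

*Moreover, for each $j\ge0$, $|\partial^j\omega|\le C_jL^{-4j}$ there with overwhelming probability.*

*Proof.* The kernel in (4) is supported in $(1-L)x+LB(0,a)$, which lies in $\Omega$ by convexity. By (T2), replacing $\zeta_j$ by $z_j$ costs $O_\prec(\delta/L)$.

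Since $\kappa$ reproduces polynomials, the mean is then

$$
\int\kappa(x,w)\rho(x+L(w-x))\,dw=\rho(x)+O(L^M).
$$

By (T1), the fluctuation is $O_\prec((NL^p)^{-1/2})=O_\prec(s/L)$.

For $j\ge1$ we have $|\partial^j\hat\rho|\le C_jL^{-p-j}\le C_jL^{-4j}$. This gives uniformity by a net argument, and also the last claim. Finally, (T2) gives $\nabla\hat\rho\prec1/L$. ∎

### 4.2. Main algorithm

Give the index $0$ to the sensor to be located, and write $x=\zeta_0$. Define the residuals $R_{jk}=Y_{jk}-\log|\zeta_j-\zeta_k|$. For a set of $m\ge n$ other unused sensors, let

$$
S[w]=\frac1m\sum_j\omega(\zeta_j)w(\zeta_j)R_{0j},\qquad
T[W]=\frac1{m(m-1)}\sum_{j\ne k}\omega(\zeta_j)\omega(\zeta_k)W(\zeta_j,\zeta_k)R_{jk}.
$$

**Local statistic.** Given $K:\mathbb R^p\to\mathbb R^p$ and a probability density $\mu$, set

$$
X=S[\mathcal D_xK]-T\big[(o,y)\mapsto\mu(o)\mathcal D_oK(y)\big],\qquad
Q=\int\frac{K(y)\,e(y-x)^T}{|y-x|^2}\,dy. \tag{5}
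$$

Thus $X$ compares sensor $0$ with transmitters distributed according to $\mu$.

In the algorithm we use the coordinates $y=(1-L)x+Lw$ and choose

$$
K(y)=\varphi(w)\chi_0(|w-x|)\,e(w-x),\qquad\mu(y)=L^{-p}\mu_0(w). \tag{6}
$$

Here $\chi_0\ge0$ is smooth, vanishes below $a/4$ and equals one above $a/2$. The smooth density $\mu_0$ is supported in $\{3a/2\le|w|\le2a\}$. By convexity, both supports lie in $\Omega$ whenever $\operatorname{dist}(x,\Omega)\le aL/2$. The boundary needs no separate treatment.

**Global statistic.** Choose a smooth $k$ supported in $[1,2]$ with

$$
\int k(t)t^{p-1}dt=1,\qquad\int k(t)t^{p-1+j}dt=0\quad(1\le j\le M). \tag{7}
$$

The map $\Psi\mapsto\int_{|e|=1}(e^T\Psi e)\,ee^Tde$ is positive definite on symmetric matrices. There is therefore a unique quadratic form $\psi_\alpha(y,\cdot)$ with $\int\psi_\alpha(y,e)ee^Tde=\Sigma_{x,\alpha}(y)$. Define $H(x)\in\mathbb R^p$ by

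$$
H_\alpha(x)=T[W_\alpha],\qquad W_\alpha(y,y')=\psi_\alpha\big(y,e(y'-y)\big)\,r^{-p}k(|y'-y|/r). \tag{8}
$$

Conditions (7) extrapolate the averaged residuals to links of length zero. There the medium vanishes and the strain of the map remains.

> **Algorithm 1: Localization through an unknown medium**
>
> **Initialize:** build the locator of Section 3.2.
>
> **Iterate** $M$ times, with a new batch for each of the three steps:
>
> 1. **[Density]** Compute $\omega$ by (4).
> 2. **[Local step]** Replace the locator by $\zeta'=\zeta+Q^{-1}X$, using (5) and (6).
> 3. **[Global step]** Replace it by $\zeta''=\zeta'+H(\zeta')$, where (8) is computed from the positions $\zeta'_j$.

This locates all sensors outside the batches. To locate the others, run the procedure twice with disjoint families of batches. Align the second map to the first by least squares on the sensors that both runs locate. Then use it for the batches of the first run. The total cost is a polynomial number of arithmetic operations and evaluations of explicit kernels.

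**Lemma 5.** *Assume that each run has mean square error at most $b_N\ge N^{-2}$ per located sensor, in its own frame. Then the merged estimate has risk at most $(1+o(1))b_N$.*

*Proof.* Let $g_1,g_2$ be the frames and $\hat g$ the fitted isometry. On the common sensors, the root mean square of $(g_1-\hat gg_2)(z_i)$ is at most twice the sum of the two root mean square errors. Their empirical covariance is bounded below with overwhelming probability. Hence $\mathbb E\sup_\Omega|g_1-\hat gg_2|^2\le Cb_N$. The second run is used for only $o(N)$ sensors. ∎

### 4.3. Convergence analysis

Let $K$ and $\mu$ depend only on $\mathcal F$ and $x$. We call them *admissible at scale* $\lambda\le L$ if their supports lie in $\Omega$ and:

- $K$ is supported in $\{c\lambda\le|y-x|\le C\lambda\}$, and $|\partial^jK|\le C\lambda^{-j}$ for $j\le2$;
- $\mu$ is supported in $B(x,CL)$, at distance at least $cL$ from $\operatorname{supp}K$, and $|\partial^j\mu|\le CL^{-p-j}$ for $j\le1$.

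**Proposition 1.** *Let the locator have accuracy $\delta\le N^{-1/8}$ and bias $u$, and let $\omega$ be given by (4). Assume that $K,\mu$ are admissible at scale $\lambda$, with*

$$
(N\lambda^{p-2})^{-1/2}\le\delta\le L^p\lambda. \tag{9}
$$

*Then*

$$
X=Qv_0+\xi+\mathcal L_xu+O_\prec(\lambda^{p-2}L\delta),
$$

*where $\xi=\frac\sigma m\sum_j\omega(\zeta_j)\mathcal D_xK(\zeta_j)\varepsilon_{0j}$ and*

$$
\mathcal L_xu=\int\mathcal D_xK(y)\,J(y-x)\cdot u(y)\,dy-\iint\mu(o)\mathcal D_oK(y)\,J(y-o)\cdot(u(y)-u(o))\,do\,dy .
$$

**Proposition 2.** *Assume that an iteration of Algorithm 1 starts with accuracy $\delta\in[s,N^{-1/8}]$. After a change of frame of size $O_\prec(\delta)$, the new locator has accuracy $\max(s,L\delta)$ and bias $O_\prec(L\delta)$.*

The proofs are given in Appendices A and B.

**Theorem 1.** *In the model of Section 2, the final locator of Algorithm 1 has accuracy $s$ and bias $O_\prec(Ls)$. The merged estimate satisfies*

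$$
\sup_{|f|\le F}\mathbb E\operatorname{err}(\hat z,z)\le N^{-1+(p-2)\gamma+o(1)}.
$$

*Proof.* By Lemma 1 and Proposition 2, the accuracy after $t$ iterations is $\max(s,N^{-1/8}L^t)$. This equals $s$ for $t=M-1$. The last iteration gives the bound on the bias, and Lemma 5 gives the risk. ∎

## 5. Position refinement in the plane

Let $p=2$, so that $s=N^{-1/2}$. A link of length $d$ carries information of order $d^{-2}$ on a position. Every dyadic range of lengths between $N^{-1/2}$ and $1$ thus contributes equally, and we must use nearly all of them. This is possible because the bias in Theorem 1 is polynomially smaller than $N^{-1/2}$.

Set $\lambda_0=N^{-1/2}L^{-2}$. Let $\chi$ be a smooth cutoff supported in $[\lambda_0,2L]$ and equal to one on $[2\lambda_0,L]$, with $|\chi^{(j)}(t)|\le C_jt^{-j}$.

> **Algorithm 2: Planar refinement**
>
> 1. Build the locator of Algorithm 1. From one more batch, compute $\omega$ and the convex hull $\hat\Omega$ of its estimated positions.
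> 2. For each unused sensor, set $x=\zeta$. If $B(x,6L)\not\subset\hat\Omega$, output $x$.
> 3. Otherwise take $K(y)=\chi(|y-x|)e(y-x)$. Let $\mu$ be a fixed smooth density rescaled to $\{3L\le|o-x|\le4L\}$. Compute (5) from **all** other unused sensors, and output $x+Q^{-1}X$.
> 4. Merge two runs as in Section 4.2.

**Theorem 2.** *In the model of Section 2 with $p=2$, Algorithm 2 satisfies*

$$
\sup_{|f|\le F}\mathbb E\operatorname{err}(\hat z,z)\le\frac{1+o(1)}{1-6\gamma}\cdot\frac{4\sigma^2|\Omega|}{\pi N\log N}.
$$

*Proof.* The convex sets $\hat\Omega$ and $\Omega$ are at Hausdorff distance $O_\prec(N^{-1/2})$. With overwhelming probability, step 2 therefore retains $x$ only for sensors within $7L$ of $\partial\Omega$. These contribute at most $LN^{-1+o(1)}$ to the risk. For the other sensors, $B(x,5L)\subset\Omega$.

A dyadic partition of unity splits $K$ into $O(\log N)$ kernels, admissible at scales $\lambda\in[\lambda_0,L]$. Condition (9) holds with $\delta=N^{-1/2}$. For each piece, the kernel of $\mathcal L_x$ has bounded $L^1$ norm. By (T3) and Theorem 1, $\mathcal L_xu\prec LN^{-1/2}$. Summing Proposition 1 over the pieces gives

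$$
X=Qv_0+\xi+O_\prec(LN^{-1/2}).
$$

Put $\Lambda=\log(L/\lambda_0)=(\tfrac12-3\gamma)\log N$. In polar coordinates around $x$ we have $\mathcal D_xK=-(\chi(t)/t+\chi'(t))e$. Therefore

$$
Q=(\pi\Lambda+O(1))I,\qquad\int|\mathcal D_xK|^2=2\pi\Lambda+O(1).
$$

The output thus equals $z_0+Q^{-1}\xi+O_\prec(LN^{-1/2})$.

Given $\mathcal F,z_0,\zeta_0$, the second moment of $\xi$ is $\sigma^2m^{-1}\mathbb E|\omega(\zeta_j)\mathcal D_xK(\zeta_j)|^2$, where $m\sim N$. Replacing $\zeta_j$ by $z_j$ changes the last expectation by $O_\prec(\delta/\lambda_0)=O_\prec(L^2)$. On the support of $K$ we have $\omega^2\rho=(1+o(1))/\rho(z_0)$. The conditional second moment of $Q^{-1}\xi$ is therefore

$$
(1+o(1))\,\frac{2\sigma^2}{\pi\Lambda N\rho(z_0)}.
$$

Since $\mathbb E[1/\rho(z_0)]=|\Omega|$, Lemma 5 completes the proof. ∎

## 6. Lower bounds

**Theorem 3.** *In the model of Section 2 with $f=0$, every estimator satisfies*

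$$
\mathbb E\operatorname{err}(\hat z,z)\ge(1-o(1))\frac{4\sigma^2|\Omega|}{\pi N\log N}\quad(p=2),\qquad
\mathbb E\operatorname{err}(\hat z,z)\ge\frac cN\quad(p=3).
$$

*The same bounds hold for $\mathbb E|\hat z_1-z_1|^2$ when $z_2,\dots,z_N$ are revealed.*

The proof is given in Appendix C. Letting $\gamma\to0$ in Theorems 1 and 2 now yields the main result.

**Corollary 1.** *In the model of Section 2, for every fixed $F\ge0$,*

$$
\mathcal R_N(F)\sim\frac{4\sigma^2|\Omega|}{\pi N\log N}\quad(p=2),\qquad\mathcal R_N(F)=N^{-1+o(1)}\quad(p=3).
$$

Every medium in (2) satisfies $|A(x,y)|\le F|x-y|$. This inequality alone does not give Corollary 1.

**Proposition 3.** *Let $F>0$, and let $A$ in (2) range over all symmetric Borel functions with $|A(x,y)|\le F|x-y|$. Then the minimax risk is at least $cN^{-4/(p+2)}$.*

*Proof.* Take a smooth vector field $V\ne0$, compactly supported in the interior of $\Omega$, with $\operatorname{div}(\rho V)=0$. Its flow $\Phi$ at time $\delta$ preserves $\rho$. The function

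$$
\Delta(x,y)=\log\frac{|\Phi x-\Phi y|}{|x-y|}
$$

is bounded by $C_0\delta$.

Compare two models. The first has positions $\Phi z_i$ and no shadowing. The second has positions $z_i$ and $A=\Delta\,\mathbf 1\{|x-y|\ge C_0\delta/F\}$. Both are allowed. Their mean measurements differ only on links shorter than $C_0\delta/F$, and by at most $C_0\delta$.

The Kullback–Leibler divergence between the two laws of $(z,Y)$ is thus at most $CN^2\delta^{p+2}$. For $\delta=c_1N^{-2/(p+2)}$ with $c_1$ small, their total variation distance is at most $1/4$.

The average of $(|\Phi z_i-\Phi z_j|-d_{ij})^2/\delta^2$ converges in probability to

$$
\mathbb E\big[e(z_2-z_1)\cdot(V(z_2)-V(z_1))\big]^2.
$$

This is positive, since $V$ is not an infinitesimal isometry. Hence $\operatorname{err}(\Phi z,z)\ge c\delta^2$ with probability tending to one. As $\sqrt{\operatorname{err}}$ satisfies the triangle inequality, any estimator has risk at least $c'\delta^2$ in one of the two models. ∎

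## 7. Conclusion

For dense random deployments on a planar convex body, absorption along straight rays does not change the first-order minimax error of RSSI self-localization. This holds for every bounded medium, however irregular, and the error depends on the deployment only through its area. In three dimensions the exponent is unchanged, while the constant remains open. Infinitely thin walls, multipath propagation and a distributed on-line implementation are not covered.

## Appendix A. Proof of Proposition 1

Condition on $\mathcal F,z_0,\zeta_0$, and put $b=\lambda^{p-2}L\delta$. From (9),

$$
\delta\le L\lambda\le L^2,\qquad N\lambda^p\ge1,\qquad\sqrt{\lambda^p/N}\le\lambda^{p-1}\delta,\qquad\frac{L^{1-p}}{\lambda N}\le b. \tag{10}
$$

On links whose length exceeds $\delta$ by a power of $N$, Taylor's formula gives

$$
R_{jk}=\sigma\varepsilon_{jk}+A(z_j,z_k)+J(z_k-z_j)\cdot(v_k-v_j)+O_\prec(\delta^2/d_{jk}^2). \tag{11}
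$$

We call the last two terms the geometric part. All costs below are in the sense of $\prec$, and each is at most $b$ by (10).

**The statistic $S$.** The weight $\omega\mathcal D_xK$ has size $1/\lambda$. Its gradient, in $y$ and in the pole $x$ with $K$ fixed, has size $\lambda^{-2}$. By (T2), it involves a fraction $\lambda^p$ of the sensors. The noise part is $\xi$.

In the medium part, $|A|\le C\lambda$. Moving $\zeta_j$ to $z_j$ and the pole to $z_0$ costs $\lambda^{p-1}\delta$. The summands are then bounded, so passing to the mean costs $\sqrt{\lambda^p/N}$. Replacing $\omega\rho$ by one costs $\lambda^p\delta/L$. By Lemma 2, what remains is $\int Kf$.

In the geometric part, replace each summand by

$$
\omega(z_j)\mathcal D_xK(z_j)\,J(z_j-x)\cdot(v_j-v_0).
$$

This costs $\lambda^{p-3}\delta^2$. Passing to the mean costs $\delta\lambda^{-2}\sqrt{\lambda^p/N}$, and replacing $\omega\rho$ by one costs $\lambda^{p-2}\delta^2/L$. We obtain

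$$
\int\mathcal D_xK(y)\,J(y-x)\cdot(u(y)-v_0)\,dy.
$$

The radial derivative of $J(y-x)$ is $-e(y-x)/|y-x|^2$. After integration by parts, the term in $v_0$ is therefore $Qv_0$.

**The statistic $T$.** The weight has size $L^{-p}/\lambda$ and gradient of size $L^{-p}/\lambda^2$. It involves a fraction $L^p\lambda^p$ of the pairs, all at distance of order $L$.

The noise part is conditionally Gaussian. Its standard deviation is $O_\prec(L^{-p/2}\lambda^{p/2-1}/N)$. This is $O_\prec(b)$ by (9) and $(NL^p)^{-1/2}\le L$.

The remainder in (11) costs $\lambda^{p-1}\delta^2/L^2$. The other two terms have total size $L+\delta/L\le2L$. Moving the arguments of the weight to the true positions thus costs $b$.

The resulting kernel has size $L^{1-p}/\lambda$. Both of its conditional means have $L^2$ norm $O_\prec(L\lambda^{p/2-1})$. By (T1) and (10), passing to the mean costs $b$. Replacing the factors $\omega\rho$ by one costs $\lambda^{p-1}\delta$.

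Apply Lemma 2 for each $o$ and use $\int\mu=1$. This gives

$$
T=\int Kf+\iint\mu(o)\mathcal D_oK(y)\,J(y-o)\cdot(u(y)-u(o))\,do\,dy+O_\prec(b).
$$

The terms $\int Kf$ cancel in $S-T$. ∎

## Appendix B. Proof of Proposition 2

**Step 1: the local step makes the bias smooth.** The kernels (6) are admissible at scale $L$, and (9) holds. Moreover,

$$
Q=Q_x=L^{p-2}\int\varphi(w)\chi_0(|w-x|)\frac{e(w-x)e(w-x)^T}{|w-x|^2}\,dw .
$$

The integral is smooth in $x$ and uniformly positive definite for bounded $x$.

Set $G(x)=-Q_x^{-1}\mathcal L_xu$. This is the integral of $u$ against a kernel supported in $B(x,CL)$, of size $CL^{-p}$, whose gradient in $x$ has size $CL^{-p-1}$. By (T3), uniformly within $aL/2$ of $\Omega$,

$$
G\prec\delta,\qquad\nabla G\prec\delta/L. \tag{12}
$$

In particular, $G(\zeta)-G(z)\prec\delta^2/L\le L\delta$. Proposition 1 gives

$$
v'=z-\zeta'=G(z)+\xi'+O_\prec(L\delta),\qquad\xi'=-Q^{-1}\xi. \tag{13}
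$$

By (T2), $\xi'\prec s$. It is a linear form in noises that are independent of its coefficients, of $z$, and of all data internal to the batches. It is therefore conditionally centered, also after later batches are added to $\mathcal F$.

Thus $v'\prec\delta$, and the bias of $\zeta'$ is

$$
u'=G+q,\qquad q(z)\prec L\delta. \tag{14}
$$

**Step 2: expansion of the global statistic.** Condition on the previous batches and on $(z,\zeta')$, and put $x=\zeta'$. Fix $\alpha$ and drop it from the notation.

By convexity, $\operatorname{supp}\Sigma$ is at distance at least $a\ell\gg r$ from the complement of $\Omega$. No integral below is cut by the boundary. Lemma 3 gives $|\partial_y^j\psi|\le C_jL^{-6-2j}$.

Set $\widetilde W(y,y')=\omega(y)\omega(y')W(y,y')$. This kernel is supported on $r\le|y-y'|\le2r$. Its derivatives up to order two are $O(L^{-66})$, and

$$
|\nabla\widetilde W|\le Cr^{-p}\big(|\Sigma(y)|/r+L^{-10}\big),\qquad|(\nabla_y+\nabla_{y'})\widetilde W|\le Cr^{-p}L^{-10}. \tag{15}
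$$

Since $N^{-1/2}\le\delta\le L^{125}$, we have

$$
L^{-100}\big(\delta^2+\delta N^{-1/2}+N^{-1}\big)=O(L\delta). \tag{16}
$$

Insert (11) into $H$, and expand $\widetilde W$ to first order at the true positions. Bound (16) covers the quadratic remainders, the Gaussian noise, and the fluctuations of all terms linear in $v'$.

The only other fluctuation is that of $\widetilde WA$. Its conditional means are $O(rL^{-6})$. By (T1) it is $O_\prec(L^6N^{-1/2}+L^{-100}/N)=O_\prec(L\delta)$.

Hence $H=I_1-I_2+I_3+O_\prec(L\delta)$, where

$$
\begin{aligned}
I_1&=\iint\rho(y)\rho(y')\,\widetilde W\,A,\\
I_2&=\iint\rho(y)\rho(y')\,\big[\nabla_y\widetilde W\cdot u'(y)+\nabla_{y'}\widetilde W\cdot u'(y')\big]A,\\
I_3&=\iint\rho(y)\rho(y')\,\widetilde W\,J(y'-y)\cdot(u'(y')-u'(y)).
\end{aligned}
$$

**Step 3: the medium terms.** Put $\varpi=\omega\rho$. In $I_1$, write $y'=y+rte$, and take as variable the point $w$ at which $f$ is evaluated. Then

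$$
I_1=\int f(w)\int_{|e|=1}\int k(t)t^{p-1}\Theta_{w,e}(rt)\,dt\,de\,dw,
$$

where

$$
\Theta_{w,e}(d)=\int_0^d\varpi(w-\tau e)\,\varpi(w+(d-\tau)e)\,\psi(w-\tau e,e)\,d\tau .
$$

This function does not involve $f$. It vanishes at zero, and $|\Theta_{w,e}^{(M+1)}|\le CL^{-6-4(M+1)}$ on $[0,2r]$. By (7), its Taylor polynomial of degree $M$ integrates to zero. Therefore

$$
|I_1|\le CL^{8(M+1)-6}\le C/N.
$$

In $I_2$ we have $|A|\le2Fr$. By (15) and $\int|\Sigma|\le C$, the kernel $|\nabla\widetilde W||A|$ has bounded integral. By (T3), the part $q$ of (14) contributes $O_\prec(L\delta)$.

For the part $G$, write the bracket as

$$
(\nabla_y+\nabla_{y'})\widetilde W\cdot G(y)+\nabla_{y'}\widetilde W\cdot(G(y')-G(y)).
$$

By (12) and (15), its contribution is $O_\prec(rL^{-10}\delta+r\delta/L)$. Thus $I_2\prec L\delta$.

**Step 4: the geometric term.** By Lemma 4 and (16), we may replace $\varpi$ by one in $I_3$. A translation of $y$ then gives

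$$
I_3=\iiint k(t)t^{p-1}\,\frac{\psi(y-rte,e)-\psi(y,e)}{rt}\;e\cdot u'(y)\,dy\,de\,dt+O_\prec(L\delta).
$$

The quotient equals $-e\cdot\nabla_y\psi+O(rL^{-10})$. By (7) and the definition of $\psi$,

$$
I_3=-\int\operatorname{div}\Sigma\cdot u'+O_\prec(L\delta).
$$

**Step 5: conclusion.** The support of $\varphi_x$ lies within $C\ell$ of $z$. By (12), (14) and (T3),

$$
\int\varphi_xu'=G(z)+O_\prec(L\delta).
$$

The quantities $B_{u'}$ and $c_{u'}$ are $\mathcal F$-measurable and $O_\prec(\delta)$. Lemma 3 now yields

$$
H(\zeta')=G(z)+B_{u'}z-c_{u'}+O_\prec(L\delta).
$$

Combining this with (13) and $\delta^2\le L\delta$, we obtain

$$
\zeta''=\exp(B_{u'})z-c_{u'}-\xi'+O_\prec(L\delta).
$$

The map $z\mapsto\exp(B_{u'})z-c_{u'}$ is an isometry, which we take as the change of frame. The new error is $\xi'+O_\prec(L\delta)$, where $\xi'\prec s$ is conditionally centered. ∎

## Appendix C. Proof of Theorem 3

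We use the van Trees inequality [20] in the following form. Let a parameter in $\mathbb R^p$ have a smooth compactly supported prior density $\pi_0$. Let the observation be Gaussian with fixed covariance and a mean that is smooth on the support of $\pi_0$, and let $\mathcal I$ be its Fisher information. Then every estimator has mean square error at least

$$
\frac{p^2}{\mathbb E\operatorname{tr}\mathcal I+\int|\nabla\pi_0|^2/\pi_0}.
$$

**One unknown sensor.** Set $\tau=N^{-1/2}(\log N)^{-1/4}$ if $p=2$, and $\tau=N^{-2/5}$ if $p=3$. Reveal $z_2,\dots,z_N$ and $x_1=z_1+\tau w$. Here $w$ is independent, with a fixed smooth density of finite Fisher information supported in the unit ball.

Consider $x_1$ with $B(x_1,\tau)\subset\Omega$. The conditional density of $z_1$ then has Fisher information $O(\tau^{-2})$.

Let $E$ be the event that no other sensor lies within $2\tau$ of $x_1$. Since $N\tau^p\to0$, we have $\mathbb P(E\mid x_1)\to1$ uniformly. On $E$ the van Trees inequality applies, with $\operatorname{tr}\mathcal I=\sigma^{-2}\sum_{j>1}d_{1j}^{-2}$. Integrating over $d_{1j}\ge\tau$ gives

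$$
\mathbb E[\mathbf 1_E\operatorname{tr}\mathcal I\mid x_1]\le
\begin{cases}\sigma^{-2}N\big(2\pi\rho(x_1)\log(1/\tau)+C\big),&p=2,\\ CN,&p=3.\end{cases}
$$

The term $O(\tau^{-2})$ is negligible in comparison.

Apply $\mathbb E[\mathbf 1_E/Z]\ge\mathbb P(E)^2/\mathbb E[\mathbf 1_EZ]$, conditionally on $x_1$, to the van Trees denominator $Z$. The conditional risk is at least $(1-o(1))4\sigma^2/(\pi\rho(x_1)N\log N)$ for $p=2$, and at least $c/N$ for $p=3$. On the region considered, $x_1$ has density $\rho+O(\tau)$. Integration gives the stated bounds, even when $x_1$ is revealed.

**Removing the alignment.** We may assume that $\hat z$ has risk $O(1/N)$. Let $\mathcal E(g)=\sum_j|\hat z_j-g(z_j)|^2$. Choose coordinates in which the identity minimizes $\mathcal E$ and $\sum_jz_j=0$.

The residuals $r_j=\hat z_j-z_j$ then sum to zero, and $B=\sum_jr_jz_j^T$ is symmetric. For $g(z)=Oz+t$, it follows that

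$$
\mathcal E(g)-\mathcal E(\mathrm{id})=N|t|^2+\operatorname{tr}\Big[(O-I)^T(O-I)\Big(\sum_jz_jz_j^T+B\Big)\Big].
$$

Outside an event of probability $O(1/N)$, the empirical covariance is bounded below and $\operatorname{err}(\hat z,z)$ is below any prescribed constant. Since $\|B\|\le CN\sqrt{\operatorname{err}}$, we then have

$$
\mathcal E(g)-\mathcal E(\mathrm{id})\ge cN\sup_\Omega|g-\mathrm{id}|^2 .
$$

Let $g_i$ minimize $\mathcal E$ with the $i$th term removed, and set $\Delta_i=\sup_\Omega|g_i-\mathrm{id}|$. Then

$$
cN\Delta_i^2\le|\hat z_i-g_i(z_i)|^2-|r_i|^2\le2|r_i|\Delta_i+\Delta_i^2 ,
$$

so $\Delta_i\le C|r_i|/N$.

Define $x_i$ in the same way as $x_1$, and let $\tilde z_i$ be the projection of $g_i^{-1}(\hat z_i)$ onto $B(x_i,\tau)$. This estimator uses only the measurements, the other positions and $x_i$. It satisfies

$$
\frac1N\sum_i\mathbb E|\tilde z_i-z_i|^2\le(1+C/N)\,\mathbb E\operatorname{err}(\hat z,z)+O(\tau^2/N).
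$$

The first part of the proof bounds each term on the left from below, and $\tau^2/N$ is negligible. ∎

## References

[1] G. Morral, P. Bianchi, Distributed on-line multidimensional scaling for self-localization in wireless sensor networks, arXiv:1503.05298, 2015.

[2] Y. Shang, W. Ruml, Y. Zhang, M. Fromherz, Localization from mere connectivity, in: ACM MobiHoc, 2003.

[3] A. Karbasi, S. Oh, Robust localization from incomplete local information, arXiv:1110.3018.

[4] A. Javanmard, A. Montanari, Localization from incomplete noisy distance measurements, arXiv:1103.1417.

[5] H. Zhang, Y. Liu, H. Lei, Localization from incomplete Euclidean distance matrix: performance analysis for the SVD-MDS approach, arXiv:1811.12803.

[6] G. Li, M. Tang, N. Charon, C. Priebe, Central limit theorems for classical multidimensional scaling, Electronic Journal of Statistics 14 (2020).

[7] S. Vishwanath, E. Arias-Castro, Minimax optimality of classical scaling under general noise conditions, preprint, 2025.

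[8] N. Patwari, A. Hero, M. Perkins, N. Correal, R. O'Dea, Relative location estimation in wireless sensor networks, IEEE Transactions on Signal Processing 51 (2003).

[9] Y. Xiong, N. Wu, Y. Shen, M. Win, Cooperative localization in massive networks, IEEE Transactions on Information Theory 68 (2022) 1237–1258.

[10] RSS-based localization: ensuring consistency and asymptotic efficiency, arXiv:2505.13070, 2025.

[11] P. Agrawal, N. Patwari, Correlated link shadow fading in multi-hop wireless networks, arXiv:0804.2708.

[12] J. Wilson, N. Patwari, Radio tomographic imaging with wireless networks, IEEE Transactions on Mobile Computing 9 (2010).

[13] S. Basu, Y. Bresler, Uniqueness of tomography with unknown view angles, IEEE Transactions on Image Processing 9 (2000).

[14] P. Bickel, On adaptive estimation, Annals of Statistics 10 (1982).

[15] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

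[16] Yu. Reshetnyak, Estimates for certain differential operators with finite-dimensional kernel, Siberian Mathematical Journal 11 (1970).

[17] I. Ibragimov, R. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

[18] L. Erdős, A. Knowles, H.-T. Yau, Averaging fluctuations in resolvents of random band matrices, Annales Henri Poincaré 14 (2013).

[19] M. Arcones, E. Giné, Limit theorems for U-processes, Annals of Probability 21 (1993).

[20] R. Gill, B. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).
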